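\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The noise limit of orthogonalization via Gromov-Wasserstein type feedback on two planted clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how far the orthogonalization process of Ryner and Karlsson can enlarge the spectral gap of a noisy kernel. The kernel has two large planted clusters of nearly equal but different sizes, contrast $\theta$, and bounded independent multiplicative noise of variance $0<\sigma^2\le 1/2$. The process is started at the prior.
We find an explicit number $\Lambda<1$ such that, with high probability and for all feedback strengths at once, either the second eigenvalue never exceeds $\Lambda$ by more than a small error, or the smaller cluster eventually breaks up into single points.
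The bound is sharp for every contrast except possibly one, $\theta_*$, and $\theta_*\sim\sigma^2/2$ for small noise. Below $\theta_*$ we have $\Lambda<3\theta$, however many points there are. For fixed contrast and small noise, $1-\Lambda$ is of order $e^{-1/\sigma^2}$.
The cause is an instability of the stationary distribution. We also prove that truncation to two eigenvectors removes the limit, so that the truncated process can bring the gap arbitrarily close to one.
\end{abstract}

\section{Introduction}

Graph based clustering describes a data set by a matrix of affinities and looks for groups in its leading eigenvectors, as in spectral clustering \cite{ng} and diffusion maps \cite{coifman}. When the groups are weakly expressed, it is natural to sharpen the matrix before using it. Procedures of this kind include Markov clustering \cite{dongen}, doubly stochastic normalization \cite{landa,zass}, iterated diffusion maps \cite{berry} and Ricci flow on networks \cite{ni}.

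Ryner and Karlsson \cite{rk} proposed a sharpening procedure motivated by the Gromov-Wasserstein cost. It repeatedly damps a prior kernel by the factor $e^{-cL}$, where $L$ is the squared diffusion distance of the current iterate. The aim is to make the clusters orthogonal, so that each contributes one eigenvalue near $1$ while the other eigenvalues remain small. Their convergence analysis concerns sufficiently small $c$. It leaves open how large a gap can be reached by a good choice of $c$, and how this depends on the noise.

We answer these questions for a two-cluster version of the noise experiment in \cite[Section 5.1]{rk}. One might expect independent noise to be harmless in a large sample, since every eigenvalue that it creates tends to zero. The diffusion distance, however, adds up all these eigenvalues. Inside an isolated cluster of stationary mass $m$, noise of variance $\sigma^2$ contributes $2\sigma^2/m$ to $L$. The lighter cluster is therefore damped more, which makes it lighter still. This loop limits the usable values of $c$, and through them the gap.

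\subsection{Our contribution}
The results concern the model in Section~\ref{sec:model}, with fixed contrast $\theta$, fixed noise of variance $0<\sigma^2\le1/2$, and $N\to\infty$ points. The process starts at the prior. In the first three items, the ratio of the cluster sizes tends to a number slightly above one, and the eigenvalue bounds hold up to an error that vanishes as this number approaches one.
\begin{itemize}[noitemsep,topsep=0pt]
\item We find the critical feedback strength $c_*$. Below it, a scalar recursion describes the spectrum at all times. Above it, every point of the smaller cluster eventually becomes a cluster of its own (Theorem~\ref{thm:main}).
\item We give an explicit bound $\Lambda$ on the long-run spectral gap. It holds for all $c>0$ at once, so $c$ may depend on $N$ and on the data (Theorem~\ref{thm:main}).
\item We show that $\Lambda$ jumps at a contrast $\theta_*$, that $\Lambda<3\theta$ below $\theta_*$, and that $\theta_*\sim\sigma^2/2$ as $\sigma\to0$. For $\theta\ne\theta_*$ the bound $\Lambda$ is sharp (Theorem~\ref{thm:threshold}).
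\item We show that with truncation to two eigenvectors the gap can be brought arbitrarily close to $1$ for every contrast (Theorem~\ref{thm:trunc}).
\end{itemize}

\section{Background}

This section recalls the process, defines the model and describes the closest earlier results.

\subsection{Diffusion distances and orthogonalization}

Let $K$ be a symmetric matrix with positive entries, indexed by a set $X$ of $N$ points. A set used as an argument denotes summation. The Markov matrix of $K$ and its stationary distribution are
\[
p(x,y)=K(x,y)/K(x,X),\qquad \pi(x)=K(x,X)/K(X,X).
\]
Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be the eigenvalues of $p$, with right eigenvectors $\psi_l$ orthonormal in $L^2(\pi)$. The squared diffusion distance \cite{coifman} is
\begin{equation}\label{eq:L}
L_p(x,y)=\sum_w\frac{(p(x,w)-p(y,w))^2}{\pi(w)}=\sum_l\lambda_l^2(\psi_l(x)-\psi_l(y))^2 .
\end{equation}
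Given an affinity matrix $Q$ and $c>0$, define
\begin{equation}\label{eq:iter}
K_0=Q,\qquad K_{n+1}(x,y)=Q(x,y)\exp(-cL_{p_n}(x,y)),
\end{equation}
where $p_n$ is the Markov matrix of $K_n$. This is the iteration of \cite[Section 3.3]{rk} with $c_2=c$ and the initialization $p_0=q$ suggested there.

We say that a set $S$ \emph{shatters} if $p_n(x,x)\ge1-1/N$ for all $x\in S$ and all sufficiently large $n$. By Gershgorin's theorem and interlacing, $p_n$ then has at least $|S|$ eigenvalues in $[1-2/N,1]$.

\subsection{Two clusters in noise}\label{sec:model}

Let $X$ be the disjoint union of $S_1$ and $S_2$, with $\tau=\log(|S_1|/|S_2|)\in[0,1]$. For $x\in S_i$ and $y\in S_j$ put
\[
Q(x,y)=B_{ij}\,\xi(x,y),\qquad
B=\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix},\qquad 0<\theta<1 .
\]
The matrix $\xi$ is symmetric, and its entries on and above the diagonal are independent with a common law. This law is supported in a compact subset of $(0,\infty)$ and has mean $1$ and variance $\sigma^2\in(0,1/2]$. The contrast $\theta$ and the law are fixed. We write
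\[
h=\artanh\theta,\qquad \eta=\sqrt{(\log N)/N},
\]
and let $\E_j$ denote the average over $w\in S_j$.

The letters $C$ and $\kappa$ denote large and small positive constants. They may depend on $\theta$, the noise law and constants named in a hypothesis, but not on $N$, $n$ or $c$. For a vector or matrix, $\|\cdot\|_2$ is the root mean square of the entries and $\|\cdot\|_\infty$ is their largest modulus. For a matrix $A$, $\|A\|_{2,\infty}$ is the largest root mean square of a row and $\|A\|$ is the operator norm. Thus $\|A\|\le N\|A\|_2$.

A symmetric matrix with independent, bounded, centered entries has norm $O(\sqrt N)$ with probability tending to one \cite[Section 4.4]{vershynin}. Together with Hoeffding's inequality, this shows that with probability tending to one,
\begin{gather}
\E_j\xi(x,w)=1+O(\eta),\qquad \E_j\xi(x,w)\xi(y,w)=1+\sigma^2\mathbf 1_{x=y}+O(\eta),\label{eq:N1}\\
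\big\|(\xi(x,y)-1)_{x,y}\big\|+\big\|(\xi(x,y)^2-1-\sigma^2)_{x,y}\big\|\le C\eta N,\label{eq:N2}
\end{gather}
where \eqref{eq:N1} holds for all $x,y,j$. From now on we assume these bounds and take $N$ large. All further arguments are deterministic, which is why the conclusions hold for all $c$ at once.

\subsection{Noisy kernels and iterated reweighting}

El Karoui and Wu \cite{elkaroui} and Landa, Coifman and Kluger \cite{landa} show how a single normalization of a kernel can be made robust to noise in the data. Gaidashev, Pihlstr\"om and Ryner \cite{gpr} estimate the spectral gap of a fixed similarity matrix for Gaussian mixtures.

The closest work in method is that of Kotharkar \cite{kotharkar} on Ricci reweighting in the stochastic block model. There the iterates are compared, over a finite number of steps, with copies of the observed matrix whose blocks are rescaled by a deterministic recursion. We use the same kind of comparison. In our setting the recursion can be unstable, and the comparison has to last for an unbounded number of steps.

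\section{Main approach}

We first reduce one step of \eqref{eq:iter} to a map of the plane. Next we show that the error of this reduction does not accumulate while the two clusters have similar stationary masses, and that a runaway of the masses ends in shattering. The main theorem then follows from a study of the planar map.

\subsection{Reduction to a planar map}

For a kernel $K$ put $f(x)=p(x,S_1)$, $\hat m=\pi(S_1)\pi(S_2)$ and
\[
v_x(w)=\frac{p(x,w)}{\pi(w)}-\frac{p(x,S_j)}{\pi(S_j)},\qquad w\in S_j .
\]
Let $s(x)=\langle v_x,v_x\rangle_\pi$, let $R(x,y)=\langle v_x,v_y\rangle_\pi$ for $x\ne y$, and let $R(x,x)=0$. Each $v_x$ is orthogonal in $L^2(\pi)$ to the functions that are constant on both clusters. Hence
\begin{equation}\label{eq:dec}
L_p(x,y)=\frac{(f(x)-f(y))^2}{\hat m}+s(x)+s(y)-2R(x,y),\qquad x\ne y .
\end{equation}

Let $W$ be a symmetric $2\times2$ matrix with positive entries. We call $K$ \emph{$(W,\varepsilon)$-regular} if it has the same diagonal as $Q$ and
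\[
\Big|\log\frac{K(x,y)}{W_{ij}\xi(x,y)}\Big|\le\varepsilon\qquad(x\in S_i,\ y\in S_j,\ x\ne y).
\]
Let $M_{ij}$ be proportional to $|S_i||S_j|W_{ij}$, with total sum one. The two-state chain $P_{ij}=M_{ij}/m_i$ has stationary masses $m_i=M_{i1}+M_{i2}$ and second eigenvalue $\lambda=P_{11}-P_{21}$. Define
\[
\Delta=\frac{\lambda^2}{m_1m_2},\qquad G_i=\sum_j\frac{P_{ij}^2}{m_j},\qquad
\bar L_{ij}=\Delta\mathbf 1_{i\ne j}+\sigma^2(G_i+G_j).
\]
Since $P_{11}-m_1=\lambda m_2$, we have $G_1=1+\Delta m_2^2$, and likewise $G_2=1+\Delta m_1^2$.

\begin{lemma}\label{lem:one}
Let $K$ be $(W,\varepsilon)$-regular, with $\varepsilon\le1$ and $W_{11},W_{22}\ge N^{-1/4}$. Then for $x\in S_i$, $y\in S_j$ and $x\ne y$, the quantities
\[
\hat m-m_1m_2,\quad f(x)-P_{i1},\quad s(x)-\sigma^2G_i,\quad R(x,y),\quad L_p(x,y)-\bar L_{ij}
\]
are $O((\varepsilon+\eta)/\min(m_1,m_2))$. If $\lambda\ge0$, then $\lambda_2(p)=\lambda+O(\varepsilon+\eta)$ and $\lambda_l(p)=O(\varepsilon+\eta)$ for $l\ge3$.
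\end{lemma}

\begin{proof}
The diagonal entry is a fraction $O(N^{-3/4})$ of each row sum. Thus \eqref{eq:N1} gives $p(x,x)=O(N^{-3/4})$ and
\[
\pi(x)=\frac{m_i}{|S_i|}(1+O(\varepsilon+\eta)),\qquad
p(x,y)=\frac{P_{ij}}{|S_j|}\xi(x,y)(1+O(\varepsilon+\eta)).
\]
Using \eqref{eq:N1} again, we get $p(x,S_k)=P_{ik}+O(\varepsilon+\eta)$ and, now allowing $x=y$,
\[
\sum_{w\in S_k}\frac{p(x,w)p(y,w)}{\pi(w)}=\frac{P_{ik}P_{jk}(1+\sigma^2\mathbf 1_{x=y})+O(\varepsilon+\eta)}{m_k}.
\]
Here the terms $w\in\{x,y\}$ contribute $O(N^{-1/2}/m_k)$. Subtracting $p(x,S_k)p(y,S_k)/\pi(S_k)$ and summing over $k$ gives $\langle v_x,v_y\rangle_\pi$. With \eqref{eq:dec}, this proves the first claim.

The matrix $p$ is similar to the symmetric matrix with entries $\sqrt{p(x,y)p(y,x)}$. By \eqref{eq:N2}, this is within $O(\varepsilon+\eta)$ in operator norm of the block matrix with entries $\sqrt{P_{ij}P_{ji}/(|S_i||S_j|)}$. The latter has eigenvalues $1,\lambda,0,\dots,0$, and Weyl's inequality completes the proof.
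\end{proof}

One step of \eqref{eq:iter} thus replaces $W$, approximately, by $\Psi(W)_{ij}=B_{ij}e^{-c\bar L_{ij}}$. We use the coordinates
\[
t=\tau+\frac12\log\frac{W_{11}}{W_{22}},\qquad \Gamma=\log\frac{\sqrt{W_{11}W_{22}}}{W_{12}},
\]
and write $b=e^{-\Gamma}$ and $\ell=\tanh(\Gamma/2)$. Here $t$ measures the imbalance of the masses and $\ell$ the separation. The entries $M_{11},M_{12},M_{22}$ are proportional to $e^t,b,e^{-t}$. Hence, with $u=m_1-m_2$,
\begin{gather*}
u=\frac{\sinh t}{\cosh t+b},\qquad \lambda=\frac{1-b^2}{1+2b\cosh t+b^2},\\
\Delta=\frac{4(1-b^2)^2(\cosh t+b)^2}{(1+2b\cosh t+b^2)^3}.
\end{gather*}
For $\Gamma\ge0$ we have $0\le\lambda\le\ell$, and $\lambda=\ell$ when $t=0$. Since $G_2-G_1=\Delta u$, the map $\Psi$ acts on the coordinates as
\begin{equation}\label{eq:F}
F(t,\Gamma)=\big(\tau+c\sigma^2\Delta u,\ 2h+c\Delta\big).
\end{equation}
The initial point $W=B$ is $(\tau,2h)$. When $t=0$ we have $\Delta=4\ell^2$, and the new value of $\ell$ is
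\[
g_c(\ell)=\tanh(h+2c\ell^2).
\]

\begin{lemma}\label{lem:plane}
Let $t,\Gamma\ge0$ and $(t',\Gamma')=F(t,\Gamma)$. Then
\begin{equation}\label{eq:up}
\tau\le t'\le\tau+\sigma^2(\Gamma'-2h)\min\{1,\ t(1+\ell)/2\}.
\end{equation}
If in addition $\Gamma\ge2$ and $t\le\Gamma/2$, then
\begin{equation}\label{eq:low}
\ell'\ge g_c(\ell),\qquad t'\ge\tau+2c\sigma^2\ell^2(1+\ell)\sinh t .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le u\le1$ and
\[
\partial_tu=\frac{1+b\cosh t}{(\cosh t+b)^2}\le\frac1{1+b}=\frac{1+\ell}2,
\]
which gives \eqref{eq:up}. For \eqref{eq:low}, let $H(z)=(z+b)/(1+2bz+b^2)^3$. Its derivative has the sign of $1-4bz-5b^2$. For $1\le z\le\cosh t$ we have
\[
4bz+5b^2\le2(e^{-1}+e^{-3})+5e^{-4}<1,
\]
so $H(\cosh t)\ge H(1)=(1+b)^{-5}$. It follows that $\Delta\ge4\ell^2$ and $\Delta u\ge4\ell^2\sinh t/(1+b)$.
\end{proof}

\subsection{Control of the error for all times}

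Lemma~\ref{lem:one} loses a constant factor in every step. To avoid this loss we split the error into parts that act on each other in a triangular way. Let $\bar f_i,\bar s_i$ be the averages of $f,s$ over $S_i$, and let $\tilde f,\tilde s$ be the deviations from these averages. Define
\[
D(K)=\big(\|R\|_2,\ \|\tilde f\|_2,\ \|\tilde s\|_2,\ \|R\|_{2,\infty},\ \|\tilde f\|_\infty,\ \|\tilde s\|_\infty,\ \|R\|_\infty\big).
\]
Write $D_{\le k}$ for the sum of the first $k$ entries, and $|D|=D_{\le7}$. With the next kernel $K'=Qe^{-cL_p}$ we associate the weights
\begin{equation}\label{eq:W}
W'_{ij}=B_{ij}\exp\Big(-c\Big[\frac{(\bar f_i-\bar f_j)^2}{\hat m}+\bar s_i+\bar s_j\Big]\Big).
\end{equation}
In the next lemma, primes refer to $K'$ and $W'$.

\begin{lemma}\label{lem:tri}
Suppose that $c,\ 1/\hat m,\ \bar s_1,\ \bar s_2\le C_0$ and $|D|\le1$. Then $\kappa\le W'_{ij}\le2$, the kernel $K'$ is $(W',C|D|)$-regular, and
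\[
D'_k\le\chi D_k+C\big(D_{\le k-1}+|D|^2+\eta\big),\qquad k=1,\dots,7,
\]
where $\chi=2c\,|\bar f_1-\bar f_2|\max_iP'_{i1}P'_{i2}/\hat m$.
\end{lemma}

\begin{proof}
The bounds on $W'$ and the regularity follow from \eqref{eq:dec} and \eqref{eq:W}. In particular all entries of $K'$ are of order one, so the denominators below stay away from zero. Put $\zeta=|D|^2+\eta$. For $x\in S_i$ let
\[
\alpha_j(x)=-2c(\bar f_i-\bar f_j)\tilde f(x)/\hat m-c\tilde s(x).
\]
These functions have mean zero on each cluster, and $\alpha_1-\alpha_2=2c(\bar f_1-\bar f_2)\tilde f/\hat m$. By \eqref{eq:dec}, for $x\in S_i$ and $w\in S_j$ with $w\ne x$,
\begin{equation}\label{eq:exp}
K'(x,w)=W'_{ij}\xi(x,w)\big(1+\alpha_j(x)+\alpha_i(w)+2cR(x,w)+O(\zeta)\big).
\end{equation}
The exceptional entry $w=x$ changes row averages by $O(1/N)$ and root mean squares by $O(N^{-1/2})$. Both are absorbed in $\zeta$.

Call a function $r$ on $X$ \emph{negligible} if
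\[
\|r\|_2\le C(D_1+\zeta)\quad\text{and}\quad\|r\|_\infty\le C(D_{\le4}+\zeta).
\]
Suppose that $\phi$ has mean zero on $S_j$ and $\|\phi\|_2\le C(D_{\le3}+\zeta)$. Then for $k=1,2$ the functions
\begin{equation}\label{eq:negl}
x\mapsto\E_j\xi(x,w)^k\phi(w),\qquad x\mapsto\E_j\xi(x,w)^kR(x,w)
\end{equation}
are negligible. Indeed, the first has root mean square $O(\eta)$ by \eqref{eq:N2}, and the other three bounds follow from the Cauchy-Schwarz inequality.

\emph{The function $f'$.} Summing \eqref{eq:exp} over $w$ gives
\[
K'(x,S_j)=|S_j|W'_{ij}\big(1+\alpha_j(x)+r_j(x)\big)
\]
with $r_j$ negligible. Hence, up to a negligible function,
\[
f'(x)=P'_{i1}+P'_{i1}P'_{i2}\big(\alpha_1(x)-\alpha_2(x)\big).
\]
Subtracting the cluster averages proves the cases $k=2$ and $k=5$.

\emph{The function $s'$.} For $w\in S_j$, the same row sums give
\begin{align}
\frac{|S_j|\pi'(w)}{\pi'(S_j)}&=1+\beta(w),\label{eq:c1}\\
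\frac{|S_j|p'(x,w)}{p'(x,S_j)}&=\xi(x,w)\big(1+\alpha_i(w)+2cR(x,w)-r_j(x)+O(\zeta)\big),\label{eq:c2}
\end{align}
the latter for $w\ne x$. Here $\beta$ has mean zero on each cluster, $\|\beta\|_2\le C(D_{\le3}+\zeta)$ and $\|\beta\|_\infty\le C(D_{\le6}+\zeta)$. Therefore
\[
s'(x)=\sum_j\frac{p'(x,S_j)^2}{\pi'(S_j)}\,e_j(x),
\]
where
\[
e_j(x)=\E_j\xi(x,w)^2\big(1+2\alpha_i(w)-\beta(w)+4cR(x,w)-2r_j(x)\big)-1+O(\zeta).
\]
By \eqref{eq:N1} and \eqref{eq:negl}, $e_j-\sigma^2$ is negligible. So $s'$ is a Lipschitz function of $f'$ plus a negligible function. With the bounds for $f'$, this proves the cases $k=3$ and $k=6$.

\emph{The matrix $R'$.} By \eqref{eq:c1} and \eqref{eq:c2},
\[
\sqrt{N\pi'(w)}\,v'_x(w)=Z(x,w)+Y(x,w),
\]
where $Z$ is a bounded constant multiple of $\xi-1$ on each block, and
\[
\|Y\|_2\le C(D_{\le3}+\zeta),\qquad \|Y\|_{2,\infty}\le C(D_{\le6}+\zeta).
\]
Off the diagonal, $R'=N^{-1}(Z+Y)(Z+Y)^{T}$. The off-diagonal entries of $N^{-1}ZZ^T$ are $O(\eta)$ by \eqref{eq:N1}, and the entries of $N^{-1}YY^T$ are $O(\zeta)$. Each row of $N^{-1}YZ^T$ has root mean square $O(\eta)$ by \eqref{eq:N2}. Each column has root mean square at most $C\|Y\|_2$, and each entry has modulus at most $C\|Y\|_{2,\infty}$. Consequently
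\[
D'_1\le C\zeta,\qquad D'_4\le C(D_{\le3}+\zeta),\qquad D'_7\le C(D_{\le6}+\zeta).\qedhere
\]
\end{proof}

Let $W_0=B$, let $W_{n+1}$ be obtained from $K_n$ by \eqref{eq:W}, and let $t_n,\Gamma_n,\ell_n$ be the coordinates of $W_n$. The factor $\chi$ may exceed one, but the next proof shows that this happens only a bounded number of times.

\begin{theorem}\label{thm:track}
For every $c_1$ there is $\bar t\in(0,1)$ with the following property for large $N$. Let $c\le c_1$ and $n\ge1$, and suppose that $|t_k|\le\bar t$ for all $k<n$. Then the entries of $W_n$ lie in $[\kappa,2]$, the kernel $K_n$ is $(W_n,C\eta)$-regular, and
\[
(t_n,\Gamma_n)=F(t_{n-1},\Gamma_{n-1})+O(\eta).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:one} gives $|D(K_0)|\le C\eta$. We show that if $|D(K_k)|\le\eta^{2/3}$ for all $k<n$, then $|D(K_n)|\le C\eta$ with $C$ independent of $n$. By induction, the stronger bound then holds throughout.

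Suppose that $k<n$ and that $K_k$ is $(W_k,o(1))$-regular with weights in $[\kappa,2]$. Since $|t_k|\le1$, both masses of $W_k$ are at least $1/(1+e^2)$. By Lemma~\ref{lem:one}, the hypotheses of Lemma~\ref{lem:tri} then hold with $C_0=\max\{c_1,10\}$. So $K_{k+1}$ has the same two properties, with constants that do not depend on $k$. Lemma~\ref{lem:one} also gives
\begin{equation}\label{eq:pseudo}
W_{k+1}=\Psi(W_k)\big(1+O(\varepsilon_k+\eta)\big)
\end{equation}
entrywise, where $\varepsilon_0=0$ and $\varepsilon_k=C|D(K_{k-1})|$.

Let $\chi_k$ be the factor in Lemma~\ref{lem:tri} at step $k$. If $t_k=\tau=0$, it equals $2c\ell_k(1-g_c(\ell_k)^2)=g_c'(\ell_k)/2$ up to $o(1)$. Since $|t_k|\le\bar t$ and $\tau=t_0\le\bar t$, smoothness gives
\begin{equation}\label{eq:near}
|\ell_{k+1}-g_c(\ell_k)|+|\chi_k-g_c'(\ell_k)/2|\le C\bar t
\end{equation}
for large $N$, with $C$ independent of $\bar t$. Also $\ell_k\ge\theta-o(1)>0$. Choose $\rho\in(0,1/2)$ such that $|g_c''|\le1/(4\rho)$ on $[-1,1]$ for all $c\le c_1$. Then choose $\bar t$ so that the right side of \eqref{eq:near} is at most $\rho/16$.

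Call $k<n$ \emph{bad} if $g_c'(\ell_k)\ge3/2$. For a bad $k$ we have $g_c'\ge5/4$ on $[\ell_k-\rho,\ell_k]$, and we claim that $g_c(\ell_k)>\ell_k+\rho/8$. Otherwise $a=\ell_k-\rho$ satisfies $\theta\le g_c(a)\le a-\rho/8$. Since $\ell_0=\theta$ and $g_c$ is increasing on $[0,1]$, \eqref{eq:near} would give $\ell_j\le a$ for all $j\le k$, which is false for $j=k$. The claim and monotonicity show that $\ell_j\ge\ell_k+\rho/16$ for $k<j\le n$. Hence there are at most $1+16/\rho$ bad indices. At all other indices, $\chi_k\le0.8$.

Let $\|D\|_*=\sum_{j=1}^7\nu^jD_j$. For a small constant $\nu>0$, Lemma~\ref{lem:tri} and $|D(K_k)|^2\le\eta$ give
\[
\|D(K_{k+1})\|_*\le(\chi_k+0.1)\|D(K_k)\|_*+C\eta .
\]
The factors $\chi_k+0.1$ are bounded, and all but a bounded number of them are at most $0.9$. Thus $|D(K_n)|\le C\eta$. The theorem now follows from Lemma~\ref{lem:tri} and \eqref{eq:pseudo}.
\end{proof}

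\subsection{Shattering of the smaller cluster}

When $t$ is large, the weights become so small that the diagonal of $K_n$ matters and the planar map no longer applies. The next lemma covers this stage. It puts no upper bound on $c$.

\begin{lemma}\label{lem:shatter}
Let $\kappa_0>0$ and $c\ge\kappa_0$. Suppose that some $K_n$ is $(W,\eta/\kappa_0)$-regular with $W_{11},W_{22}\ge\kappa_0$, and that the coordinates of $W^{(k)}=\Psi^k(W)$ satisfy
\[
\kappa_0(1+\kappa_0)^k\le t^{(k)}\le\Gamma^{(k)}/2\qquad\text{for all }k\ge0 .
\]
Then $S_2$ shatters, provided that $N$ is large in terms of $\kappa_0$, $\theta$ and the noise law.
\end{lemma}

\begin{proof}
It suffices to find one iterate $p$ with
\begin{equation}\label{eq:abs}
cL_p(x,y)\ge3\log N\qquad\text{for all }x\in S_2,\ y\ne x .
\end{equation}
Indeed, the diagonal of every $K_n$ is of order one. So the next iterate has $p(x,x)\ge1-CN^{-2}$, $p(y,x)\le CN^{-3}$ and $\pi(x)\le C/N$. The term $w=x$ in \eqref{eq:L} is then at least $\kappa N$, and \eqref{eq:abs} holds again.

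Along the orbit we have $b\le e^{-2t}$ and $t\ge\kappa_0$. Hence $m_1/m_2\ge\max\{1,e^{2t}/2\}$, $\lambda\ge\kappa$ and $u\ge\kappa$. With $A_k=c/m_2(W^{(k)})$, the distances associated with $W^{(k)}$ therefore satisfy
\begin{equation}\label{eq:A}
c\bar L_{ij}\le CA_k,\qquad c\bar L_{2j}\ge\kappa A_k,\qquad c(\bar L_{22}-\bar L_{11})\ge\kappa A_k .
\end{equation}
Choose $\kappa_1>0$ such that $A_k\le\kappa_1\log N$ implies $W^{(k+1)}_{ii}\ge N^{-1/4}$. Let $k$ be the first index with $A_k>\kappa_1\log N$. Then $k=O(\log\log N)$. By Lemma~\ref{lem:one}, each earlier step turns a regularity error $\varepsilon$ into at most $C(\varepsilon+\eta)\log N$. Since $(C\log N)^k=N^{o(1)}$, the kernel $K_{n+k}$ is $(W^{(k)},N^{-1/3})$-regular. Thus, off the diagonal,
\[
cL_{p_{n+k}}=c\bar L+O(N^{-1/3}A_k).
\]
If $A_k\ge\log^2N$, then \eqref{eq:abs} follows from \eqref{eq:A}.

Otherwise $K_{n+k+1}$ is $(V,N^{-1/4})$-regular with $V=W^{(k+1)}$. By \eqref{eq:A} and $be^t\le1$,
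\[
V_{12}\le V_{22}\le N^{-\kappa}V_{11}\le2N^{-\kappa}.
\]
Let $p=p_{n+k+1}$ and $a_i=1+NV_{ii}$. The row sums of the kernel on $S_i$ are of order $a_i$, so $\pi$ is of order $a_2/(Na_1)$ on $S_2$. Fix $x\in S_2$ and $y\ne x$.

If $a_2\le N^{1/4}$, we use $p(x,x)\ge\kappa/a_2$ and $p(y,x)\le CV_{22}/a_2$. The term $w=x$ in \eqref{eq:L} gives $L_p(x,y)\ge\kappa Na_1/a_2^3\ge\kappa\sqrt N$.

If $a_2>N^{1/4}$, then $a_1/a_2\ge N^\kappa/2$. Uniformly for $w\in S_2\setminus\{x,y\}$,
\[
Np(x,w)=z\,\xi(x,w)+o(1),\qquad Np(y,w)=z'\xi(y,w)+o(1),
\]
where $z\in[\kappa,C]$ and $z'\in[0,C]$ do not depend on $w$. By \eqref{eq:N1}, the mean square of the difference is $(z-z')^2+\sigma^2(z^2+z'^2)+o(1)\ge\kappa$. Hence $L_p(x,y)\ge\kappa a_1/a_2$. In both cases \eqref{eq:abs} holds.
\end{proof}

\subsection{The largest attainable spectral gap}

For $\theta\le\ell<1$ define
\[
\gamma(\ell)=\frac{\artanh\ell-h}{2\ell^2},\qquad \mu(\ell)=\sigma^2(1+\ell)(\artanh\ell-h).
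\]
The difference $g_c(\ell)-\ell$ has the sign of $c-\gamma(\ell)$. For real $c$, let $\ell^*(c)$ be the smallest $\ell\ge\theta$ with $\gamma(\ell)\ge c$. When $c>0$, the orbit of $\theta$ under $g_c$ increases to $\ell^*(c)$. Further,
\[
\mu(\ell)=2\gamma(\ell)\sigma^2\ell^2(1+\ell)
\]
is the factor by which $F$ multiplies a small imbalance at the fixed point $\ell$. The function $\mu$ increases from $0$ to $\infty$. Let $\ell^\circ$ be the solution of $\mu(\ell^\circ)=1$, and define
\begin{equation}\label{eq:cstar}
c_*=\max_{\theta\le\ell\le\ell^\circ}\gamma(\ell),\qquad \Lambda=\text{the largest maximizer}.
\end{equation}

We will use that
\begin{equation}\label{eq:phi}
\gamma'(\ell)=\frac{2h-\varphi(\ell)}{2\ell^3},\qquad \varphi(\ell)=2\artanh\ell-\frac{\ell}{1-\ell^2}.
\end{equation}
For $\ell=\tanh(\Gamma/2)$ we have $\varphi=\Gamma-\frac12\sinh\Gamma$, which is negative when $\Gamma\ge2.2$. So $\gamma'>0$ on $[\tanh1.1,1)$. Moreover $\ell^\circ>\tanh1.1$, because $\frac12(1+\tanh1.1)\cdot1.1<1$.

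\begin{theorem}\label{thm:main}
Fix $\theta$ and the noise law as in Section~\ref{sec:model}, and let $\epsilon>0$. There is $\tau_0>0$ such that, if $N\to\infty$ and $\tau$ tends to a limit in $(0,\tau_0)$, then with probability tending to one the following statements hold for all $c>0$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Either $S_2$ shatters, or $\lambda_2(p_n)\le\Lambda+\epsilon$ for all $n$.
\item If $c\ge c_*+\epsilon$, then $S_2$ shatters.
\item If $c\le c_*-\epsilon$, then $|\lambda_l(p_n)|\le\epsilon$ for all $l\ge3$ and all $n$, and
\[
\ell^*(c-\epsilon)-\epsilon\le\lambda_2(p_n)\le\ell^*(c+\epsilon)+\epsilon\quad\text{for all large }n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Decreasing $\epsilon$ strengthens the claims. So we may assume that $\Lambda+\epsilon<1$, and that $\Lambda+\epsilon<\ell^\circ$ if $\Lambda<\ell^\circ$. Take $\tau_0\le\min\{1,h/2\}$. Since $\sigma^2\le1/2$, \eqref{eq:up} then gives
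\begin{equation}\label{eq:wedge}
\tau\le t'\le\Gamma'/2-h/2\qquad\text{whenever }t,\Gamma\ge0 .
\end{equation}

\emph{Step 1: large $c$.} At the initial point $(\tau,2h)$ we have $\Delta\ge\kappa$, uniformly in $\tau$. By \eqref{eq:low} and \eqref{eq:wedge}, there is $c_1>c_*$, independent of $\tau$, such that for $c\ge c_1$ the orbit of this point under $F$ has $\Gamma^{(k)}\ge2$ and $t^{(k+1)}\ge2t^{(k)}$ for all $k\ge1$. Thus $2^{k-1}\tau\le t^{(k)}\le\Gamma^{(k)}/2$ for all $k\ge0$, and $S_2$ shatters by Lemma~\ref{lem:shatter}.

\emph{Step 2: two comparison rules.} From now on $c\le c_1$. We will choose a small $\delta\le\bar t$ and then $\tau_0<\delta$. Let $T\le\infty$ be the first $n$ with $t_n>\delta$. Since $\eta=o(\tau)$, Theorem~\ref{thm:track} and \eqref{eq:wedge} show by induction that $\tau/2\le t_n\le\Gamma_n/2$ for $n\le T$. Since $\ell_n\ge\theta/2$, they also give
\begin{equation}\label{eq:sand}
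g_{c-\omega}(\ell_n)\le\ell_{n+1}\le g_{c+\omega}(\ell_n)\qquad\text{if }n<T\text{ and }\omega\ge C_1t_n,
\end{equation}
where $C_1$ does not depend on $\delta$ or $\tau$. This has two consequences.
\begin{itemize}[noitemsep]
\item[(U)] If $n<T$, $\omega\ge C_1t_n$, $\gamma(a)\ge c+\omega$ and $\ell_n\le a$, then $\ell_{n+1}\le a$.
\item[(L)] If $T=\infty$, $\omega=C_1\delta$, $\theta\le a\le\ell^\circ$ and $\gamma<c-\omega$ on $[a,\ell^\circ]$, then $\ell_n<a$ for all $n$.
\end{itemize}
Rule (U) holds because $g_{c+\omega}(a)\le a$. To prove (L), suppose that some $\ell_n\ge a$. The orbit of $a$ under $g_{c-\omega}$ increases to a limit above $\ell^\circ$, so \eqref{eq:sand} gives $\ell_k\ge\ell^\circ$ for all large $k$. For these $k$,
\[
2c\sigma^2\ell_k^2(1+\ell_k)\ge\mu(\ell^\circ)=1,
\]
and \eqref{eq:low} gives $t_{k+1}\ge t_k+\tau/2$. This contradicts $T=\infty$.

\emph{Step 3: the case $T=\infty$ and the choice of $\delta$.} Let $\omega=C_1\delta$. Since $\ell_0=\theta$, rule (L) with $a=\theta$ forces $c\le c_*+\omega$.

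If $\Lambda=\ell^\circ$, take $\delta$ so small that $\gamma(\Lambda+\epsilon/2)\ge c_*+2\omega$. Then (U) gives $\ell_n\le\Lambda+\epsilon/2$ for all $n$. If $\Lambda<\ell^\circ$, take $\delta$ so small that $\gamma<c_*-2\omega$ on $[\Lambda+\epsilon/2,\ell^\circ]$. The same bound then follows from (U) with $a=\Lambda$ when $c\le c_*-\omega$, and from (L) with $a=\Lambda+\epsilon/2$ otherwise. We also require $\omega<\epsilon$. By Lemma~\ref{lem:one} and Theorem~\ref{thm:track}, we have shown that
\begin{equation}\label{eq:Tinf}
T=\infty\quad\Longrightarrow\quad c<c_*+\epsilon\ \text{ and }\ \sup_n\lambda_2(p_n)\le\Lambda+\epsilon .
\end{equation}

\emph{Step 4: the choice of $\tau_0$ and part (c).} Fix $a\in(\tanh1.1,\ell^\circ)$ with $a\ge\theta$ and $\mu(a)(\sinh\delta)/\delta>1$. Then $\gamma(a)<c_*$. Put
\[
\epsilon'=\min\{\epsilon,\ (c_*-\gamma(a))/2\}.
\]
Choose $a'\in[\theta,\ell^\circ)$ with $\gamma(a')\ge c_*-\epsilon'/2$, and let $\bar a=\max\{a,a'\}$. If $n\le T$ and $\ell_0,\dots,\ell_n\le\bar a$, then \eqref{eq:up} gives $t_{k+1}\le2\tau+\mu(\bar a)t_k$ for $k<n$. Therefore
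\begin{equation}\label{eq:small}
t_n\le C_2\tau,\qquad C_2=2/(1-\mu(\bar a)).
\end{equation}
Take $\tau_0$ so small that $C_2\tau_0<\delta$, that $C_1C_2\tau_0\le\epsilon'/2$, and that $\ell-\lambda\le\epsilon/2$ whenever $\Gamma\ge0$ and $0\le t\le C_2\tau_0$.

Let $c\le c_*-\epsilon'$. Using \eqref{eq:small} and rule (U) with $\omega=\epsilon'/2$ alternately, we get $\ell_n\le a'$ and $t_n\le C_2\tau$ for all $n$. So $T=\infty$, and \eqref{eq:sand} holds for all $n$ with $\omega=\epsilon$. By monotone comparison, $\ell_n\le\ell^*(c+\epsilon)$, and $\liminf\ell_n\ge\ell^*(c-\epsilon)$ if $c>\epsilon$. If $c\le\epsilon$, we use $\ell_n\ge\theta-O(\eta)$ instead. Lemma~\ref{lem:one} now gives (c).

\emph{Step 5: the case $T<\infty$.} By Step 4, $c>c_*-\epsilon'\ge\gamma(a)+\epsilon'$. Hence $g_c(a)-a$ is bounded below by a positive constant. Since $t_T>\delta$, \eqref{eq:small} shows that $\ell_n>a$ for some $n\le T$. By the first inequality in \eqref{eq:low}, the bound $\ell\ge a$ persists up to time $T$, and then along the exact orbit of $(t_T,\Gamma_T)$ under $F$. On that orbit, the second inequality in \eqref{eq:low} gives
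\[
t'\ge\mu(a)\sinh t\ge\mu(a)\frac{\sinh\delta}{\delta}\,t .
\]
So $t$ grows geometrically from $t_T>\delta$, while $t\le\Gamma/2$ by \eqref{eq:wedge}. Lemma~\ref{lem:shatter}, applied to $K_T$, shows that $S_2$ shatters. Together with \eqref{eq:Tinf}, this proves (a) and (b).
\end{proof}

Shattering closes the gap between $\lambda_2$ and $\lambda_3$. Part (a) therefore gives
\[
\sup_{c>0}\ \limsup_{n\to\infty}\big(\lambda_2(p_n)-|\lambda_3(p_n)|\big)\le\Lambda+\epsilon .
\]
If the maximizer in \eqref{eq:cstar} is unique, then $\ell^*(c)\to\Lambda$ as $c\uparrow c_*$, and part (c) shows that $\Lambda$ cannot be replaced by a smaller number. It remains to locate the maximizer.

\begin{theorem}\label{thm:threshold}
For each $\sigma^2\in(0,1/2]$ there is $\theta_*\in(0,1/4)$ such that the maximizer in \eqref{eq:cstar} is unique for $\theta\ne\theta_*$, and
\[
\Lambda<3\theta\quad\text{if }\theta<\theta_*,\qquad\qquad \Lambda=\ell^\circ>0.8\quad\text{if }\theta>\theta_* .
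\]
As $\sigma\to0$ we have $\theta_*\sim\sigma^2/2$ and, for fixed $\theta$,
\[
c_*\sim\frac1{4\sigma^2},\qquad 1-\Lambda\sim2\,\frac{1-\theta}{1+\theta}\,e^{-1/\sigma^2}.
\]
\end{theorem}

\begin{proof}
The function $\varphi(\ell)=\ell-\sum_{k\ge1}\frac{2k-1}{2k+1}\ell^{2k+1}$ is concave on $[0,1)$. Its maximum is $2h_1=0.4509\ldots$, attained at $1/\sqrt3$. If $h\ge h_1$, then $\gamma$ is strictly increasing by \eqref{eq:phi}, and $\ell^\circ$ is the only maximizer.

If $h<h_1$, then $\gamma$ has exactly one local maximum $\ell_-\in(\theta,1/\sqrt3)$, and $\varphi(\ell_-)=2h$. The only possible maximizers are $\ell_-$ and $\ell^\circ$. Since $\ell^\circ$ increases with $h$ and $\gamma'(\ell^\circ)>0$,
\[
\frac{d}{dh}\big(\gamma(\ell_-)-\gamma(\ell^\circ)\big)
=-\frac1{2\ell_-^2}+\frac1{2(\ell^\circ)^2}-\gamma'(\ell^\circ)\frac{d\ell^\circ}{dh}<0 .
\]
The difference is negative for $h$ near $h_1$. It tends to $+\infty$ as $h\to0$, because then $\ell_-\sim2\theta$ and
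\begin{equation}\label{eq:two}
\gamma(\ell_-)\sim\frac1{8\theta},\qquad\text{while}\qquad \gamma(\ell^\circ)=\frac1{2\sigma^2(\ell^\circ)^2(1+\ell^\circ)} .
\end{equation}
So it has exactly one zero, which defines $\theta_*$. Concavity gives $2h=\varphi(\ell_-)\ge0.78\,\ell_-$, and $h<h_1$ gives $h\le1.02\,\theta$. Hence $\ell_-<3\theta$.

As $\sigma\to0$, we have $\ell^\circ\to1$ uniformly in $\theta$, so $\gamma(\ell^\circ)\sim1/(4\sigma^2)$. Since $\gamma(\ell_-)$ does not depend on $\sigma$, it follows that $\theta_*\to0$, and \eqref{eq:two} gives $\theta_*\sim\sigma^2/2$. Finally, the equation $\mu(\ell^\circ)=1$ reads
\[
\frac{1-\ell^\circ}{1+\ell^\circ}=\frac{1-\theta}{1+\theta}\exp\Big(-\frac2{\sigma^2(1+\ell^\circ)}\Big).
\]
This shows first that $(1-\ell^\circ)/\sigma^2\to0$, and then the last formula of the theorem.
\end{proof}

\section{Version with truncation of eigenvectors}

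In \cite[Section 4.2]{rk} the spectral sum in \eqref{eq:L} is truncated in order to save computation. With two eigenvectors, $L_p$ in \eqref{eq:iter} is replaced by
\[
L_{p,2}(x,y)=\lambda_2^2\big(\psi_2(x)-\psi_2(y)\big)^2 .
\]
Every eigenvalue of $p_0$ that is discarded here is $O(\eta)$. Nevertheless the outcome changes completely, since these eigenvalues together carry the noise term that drives the instability.

\begin{theorem}\label{thm:trunc}
Fix $\theta$ and the noise law as in Section~\ref{sec:model}, and let $\tau\in[0,1]$. There are constants $c_0,\kappa,C$ such that, with probability tending to one, the truncated iteration satisfies
\[
\lambda_2(p_n)\ge1-Ce^{-\kappa c},\qquad \max_{l\ge3}|\lambda_l(p_n)|\le C(e^{-\kappa c}+\eta)
\]
for all $n\ge2$ and all $c\in[c_0,\kappa N/\log N]$. In the same range, $p_n(x,S_i)\ge1-Ce^{-\kappa c}$ for every $x\in S_i$.
\end{theorem}

\begin{proof}
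We show by induction that, for a constant $\beta\in(0,1]$,
\begin{equation}\label{eq:inv}
cL_{p_n,2}\le1\ \text{ within the clusters},\qquad L_{p_n,2}\ge\beta\ \text{ between them}.
\end{equation}
In every step $\lambda_2$ will be simple and second in modulus, so the truncation is unambiguous.

Let $\bar\psi$ be the normalized second eigenvector of the two-state chain of $B$, viewed as a function on $X$. Its eigenvalue $\lambda$ lies in $[\kappa,\theta]$. The proof of Lemma~\ref{lem:one} and the Davis-Kahan theorem \cite{dk} give $\|\psi_2-\bar\psi\|_2=O(\eta)$ for $p_0$, after a choice of sign. The entries of $p_0$ are $O(1/N)$, so
\[
\lambda_2\psi_2=p_0\bar\psi+p_0(\psi_2-\bar\psi)=\lambda\bar\psi+O(\eta)
\]
uniformly on $X$. Hence $L_{p_0,2}$ is $O(\eta^2)$ within the clusters and bounded below between them. This proves \eqref{eq:inv} for $n=0$ and $c\le\kappa/\eta^2$.

Assume \eqref{eq:inv} for some $n$, and put $p=p_{n+1}$ and $z=e^{-\beta c}$. The entries of $p$ within the clusters, and the entries of $\pi$, are of order $1/N$. The entries between the clusters are $O(z/N)$. Delete the latter entries from $K_{n+1}$. The resulting chain has the eigenvalue $1$ twice, and by Doeblin's condition its other eigenvalues have modulus at most $1-\kappa$. Its symmetrized matrix differs from that of $p$ by $O(z)$ in operator norm.

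For large $c_0$ it follows that $\lambda_2(p)=1-O(z)$, and that $\psi_2$ is within $O(z)$ in $\|\cdot\|_2$ of a function that is constant on each cluster. The eigenvalue equation makes this bound uniform, as above. Since $\psi_2$ has variance one under $\pi$, the two constants differ by at least $2-O(z)$. Therefore $L_{p,2}\ge1$ between the clusters, and $cL_{p,2}\le Ccz^2\le z$ within them, if $c_0$ is large. This completes the induction.

For $n\ge2$ we have found that $K_n=Q(1+O(z))$ within the clusters and $K_n=O(z)$ between them. By \eqref{eq:N1} and \eqref{eq:N2}, the symmetrized matrix of $p_n$ is within $O(z+\eta)$ of the orthogonal projection onto the functions that are constant on each cluster. This gives the bound for $l\ge3$.
\end{proof}

\section{Examples}

\subsection{Weak and moderate contrast}

Let $\sigma^2=0.3$. Evaluating \eqref{eq:cstar} gives $\theta_*\approx0.14$, and at this contrast $\Lambda$ jumps from about $0.29$ to about $0.95$.

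For $\theta=0.2$ we get $c_*\approx0.93$ and $\Lambda\approx0.96$. Here a well tuned feedback is very effective, as it lifts the second eigenvalue from $0.2$ almost to one.

For $\theta=1/21$ we get $c_*\approx2.6$ and $\Lambda\approx0.096$. Here the feedback can only about double the second eigenvalue before the smaller cluster shatters. By Theorem~\ref{thm:trunc}, the truncated iteration separates the same data almost perfectly.

\subsection{Comparison with earlier results and discussion}

The second choice of parameters imitates the experiment in \cite[Section 5.1]{rk}, where the mean affinities are $5.5$ within clusters and $5$ between them, and the relative variance is about $0.3$. Separation is reported there for the truncated iteration and not for the full one. That experiment has three equal clusters and additive noise, so our theorems do not cover it. They do establish the same difference in a neighbouring model and identify its cause. We are not aware of an earlier analysis of \eqref{eq:iter} for random kernels.

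Theorem~\ref{thm:main} limits the orthogonality that the process sustains in the long run. It does not limit recovery of the labels, which in this model can already be read from the second eigenvector of the prior. It also allows a large gap during the steps that precede shattering, so early stopping may do better than $\Lambda$. The assumption of unequal sizes provides the initial imbalance that the instability amplifies, and the theorem makes no claim about exactly equal sizes.

\section{Future work}

The reduction to block weights has an evident analogue for more clusters and for arbitrary size ratios, but the global behaviour of the resulting map remains to be determined. For exactly equal sizes, one would have to show that the noise itself supplies the initial imbalance. Finally, the doubly stochastic version in \cite[Section 4.1]{rk} keeps the stationary distribution uniform, so the instability found here cannot occur in it. It would be interesting to find the noise limit of that version.

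\end{document}
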